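# Empirical Likelihood Ratio Tests for Coefficients in High Dimensional Linear Models with Heavy-Tailed Covariates and Heteroscedastic Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies tests for one coefficient in a high dimensional linear model whose error variance is an unknown function of the covariates. Wilks' theorem for the empirical likelihood ratio is known in this model for sub-Gaussian covariates and errors, when the sparsity $s$ satisfies $s\log p=o(\sqrt n)$. We construct an empirical likelihood ratio for which the theorem holds at the same sparsity with second moments only. We require that the squared errors be uniformly integrable, that the conditional variance not concentrate at zero, and that no covariate be close in $L_1$ to the span of the others. The precision matrix need not be sparse, and $p$ may grow faster than any power of $n$. If the covariates have only moments of order $a\in(1,2]$, the theorem holds when $s(\log p)^{3/2-1/a}=o(n^{1-1/a})$. For capped-$\ell_1$ sparsity and $n^3\le p\le e^n$, this condition is also necessary for any test to have the correct level and power against root-$n$ alternatives.

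# 1 Introduction

Inference for a single coefficient in a regression with many more covariates than observations is now well developed. The de-biasing methods of Zhang and Zhang (2014), van de Geer et al. (2014), Javanmard and Montanari (2014) and Ning and Liu (2017) give asymptotically exact tests when the number $s$ of non-zero coefficients satisfies $s\log p=o(\sqrt n)$. Cai and Guo (2017) showed that this order cannot be improved in general, even for Gaussian data.

In applications the error variance often changes with the covariates. Wang, Zhong and Cui (2018) handled this with empirical likelihood (EL), which studentizes internally. They proved Wilks' theorem for EL ratios built from de-biased estimating equations. Their main result assumes sub-Gaussian covariates and errors, $s\log p=o(\sqrt n)$, and Lasso-type rates for the initial and nodewise estimators. Chang et al. (2021) developed a related EL method for general estimating equations.

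The classical Wilks theorem for EL needs only a finite variance (Owen, 2001), and the high dimensional theory is still far from that standard. Belloni et al. (2014) allow errors with finitely many moments, but their conditions involve the largest entry of the design matrix. Caner and Kock (2018) allow covariates with finitely many moments, at the price of a polynomial bound on $p$. The recent test of Lim et al. (2026) requires sub-Weibull covariates and errors with bounded conditional fourth moments. Loh (2021) treats heavy-tailed covariates with errors that are independent of them. In a different direction, Bradic et al. (2019) and Liu et al. (2023) need only one of the two nuisance regressions to be sparse, and the former allow heavy-tailed errors.

More is known about estimation with heavy-tailed covariates. Lecué and Mendelson (2017) showed that $\ell_1$ minimization needs close to $\log p$ moments in general. Fan et al. (2021) reduced this to four moments by truncating the data. Depersin (2020) obtained optimal rates under weaker conditions, with a procedure that is not computationally efficient. These results concern error bounds and give no limiting distribution. We know of no asymptotically exact test that allows covariates with only two moments when $p$ is superpolynomial in $n$.

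This paper gives such a test and determines how many moments the covariates need. Suppose that each covariate has a bounded moment of order $a\in(1,2]$ and is bounded away in $L_1$ from the span of the others. Suppose also that the squared errors are uniformly integrable and that their conditional variance does not concentrate at zero. We prove Wilks' theorem, with power against root-$n$ alternatives, whenever

$$
s(\log p)^{3/2-1/a}=o(n^{1-1/a}). \tag{1.1}
$$

At $a=2$ this is $s\log p=o(\sqrt n)$, so replacing sub-Gaussian tails by second moments costs no sparsity. No condition on the nodewise regressions and no sample splitting are needed.

We also prove that (1.1) is necessary for every test when $n^3\le p\le e^n$ and $s$ is the capped-$\ell_1$ sparsity. For exactly sparse coefficients and $(\log n)^2\le\log p\le n$, it is necessary up to a factor $(\log n)^{1-1/a}$. Two moments are therefore exactly what the square-root threshold requires.

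Several ingredients come from earlier work. Choosing weights by variance minimization under approximate orthogonality is due to Zhang and Zhang (2014) and Javanmard and Montanari (2014), and Athey et al. (2018) also cap the weights. Truncation of the design follows Fan et al. (2021). Hard thresholding with decreasing thresholds was studied by Ndaoud (2020). Our lower bound combines the mixture argument of Cai and Guo (2017) with rare large values, as used for mean estimation by Devroye et al. (2016). The new step in the upper bound is to show that weights bounded by a constant exist and can balance the truncated design. A coordinatewise bound on the initial estimator then shows that the truncated-away entries do no harm.

Section 2 gives the setup. Section 3 explains why the existing method needs light tails. Section 4 presents the test and its properties, Section 5 proves necessity, and Section 6 concludes. Assumptions and proofs are in the Appendix.

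# 2 Basic setup and notations

We observe

$$
\mathbb Y=\mathbb X\boldsymbol\beta^0+\boldsymbol\epsilon, \tag{2.1}
$$

where $\mathbb X$ is an $n\times p$ matrix with rows $\mathbf X_i^\top$ and $p\ge n$. The pairs $(\mathbf X_i,\epsilon_i)$ are independent, the $\mathbf X_i$ are identically distributed, and $\mathrm E(\epsilon_i|\mathbf X_i)=0$. The conditional variance $\sigma_i^2=\mathrm E(\epsilon_i^2|\mathbf X_i)$ is an unknown, possibly unbounded, function of $\mathbf X_i$ that may depend on $i$. All distributions may change with $n$. For a given index $j$ and value $b$ we test

$$
H_0:\beta_j^0=b\quad\text{vs.}\quad H_1:\beta_j^0\ne b. \tag{2.2}
$$

Throughout, $a$ is the order of the covariate moments and $K\ge1$ is the constant in Assumptions 1 and 2 of Appendix A. Put

$$
\nu=(\log p/n)^{1/2},\qquad T=(n/\log p)^{1/a},\qquad \lambda=T^{1-a}=(\log p/n)^{1-1/a}.
$$

As in Zhang and Zhang (2014), sparsity is measured in the capped-$\ell_1$ sense. We assume that for some $s\ge1$,

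$$
\sum_{k\ne j}\omega_k\le s,\qquad\text{where }\ \omega_k=\min\{1,|\beta_k^0|/\nu\}. \tag{2.3}
$$

This holds if $\boldsymbol\beta^0$ has at most $s$ non-zero entries. We set $\omega_j=1$ and

$$
r_n=s\lambda\sqrt{\log p},
$$

so that (1.1) reads $r_n\to0$.

We write $\|\cdot\|_q$ for the $\ell_q$ norm, $\mathbf e_k$ for the $k$-th unit vector, and $\mathbf v_{\setminus j}$ for $\mathbf v$ without its $j$-th entry. The distribution function of the chi-square law with one degree of freedom and noncentrality $\Lambda$ is $\Psi(\cdot;\Lambda)$. "With high probability" means with probability tending to one.

# 3 The existing method under heavy tails

Suppose in this section that the covariates have finite variances. Let $\eta_i=X_{ij}-\mathbf X_{i,\setminus j}^\top\mathbf w^0$ be the residual from the $L_2$ projection of $X_{ij}$ on the other covariates. The low-dimensional projection method of Wang, Zhong and Cui (2018) applies EL to

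$$
(X_{ij}-\mathbf X_{i,\setminus j}^\top\hat{\mathbf w})(Y_i-X_{ij}\beta_j-\mathbf X_{i,\setminus j}^\top\hat{\boldsymbol\beta}_{\setminus j}).
$$

The leading term is $\eta_i\epsilon_i$, and the associated estimator has asymptotic variance

$$
\sigma^2_{n,\mathrm{lasso}}=\frac1n\sum_{i=1}^n\frac{\mathrm E(\eta_i^2\epsilon_i^2)}{(\mathrm E\eta_1^2)^2}. \tag{3.1}
$$

The remainder is controlled through bounds such as $\|\mathbb X^\top\boldsymbol\epsilon/n\|_\infty=O_p(\nu)$. Both parts of this argument can fail under second moments.

**Example 1.** Let the covariates be independent $t_3$ variables, let $j=1$, and let $\epsilon_i=X_{i1}e_i$ with independent standard normal $e_i$. Then $\eta_i\epsilon_i=X_{i1}^2e_i$ has infinite variance, although covariates and errors have finite variance.

Given $\boldsymbol\epsilon$, the sums $\sum_iX_{ik}\epsilon_i$, $k\ge2$, are independent. By symmetry, each exceeds $x$ in absolute value with probability at least $\frac12\mathrm P(|X_{1k}\epsilon_1|>x\mid\boldsymbol\epsilon)$, which is of order $|\epsilon_1|^3x^{-3}$ for large $x$. Hence $\|\mathbb X^\top\boldsymbol\epsilon/n\|_\infty\to\infty$ in probability as soon as $p/n^3\to\infty$.

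Since $\mathrm E(\epsilon_i|\mathbf X_i)=0$, we are free to replace $\eta_i$ by any function of the design. Bounded functions remove the first difficulty. We show next that they also allow the second to be avoided.

# 4 EL based approach

For estimating functions $m_{ni}(\beta_j)$, define

$$
\mathrm{EL}_n(\beta_j)=\max\Big\{\prod_{i=1}^nnp_i:\ p_i>0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_im_{ni}(\beta_j)=0\Big\}, \tag{4.1}
$$

with value zero if the constraints cannot be met. Suppose that $m_{ni}(b)=W_{ni}+R_{ni}$, where the $W_{ni}$ are independent with mean zero given $\mathbb X$. Let $v_n^2=n^{-1}\sum_i\mathrm E(W_{ni}^2|\mathbb X)$ and consider two conditions.

(C1) With high probability, $v_n$ lies between two positive constants. For every $\delta>0$, $n^{-1}\sum_i\mathrm E\{W_{ni}^21(|W_{ni}|>\delta\sqrt n)|\mathbb X\}=o_p(1)$.

(C2) $n^{-1/2}\sum_iR_{ni}=\zeta_n+o_p(1)$ for a bounded sequence $\zeta_n$, and $n^{-1}\sum_iR_{ni}^2=o_p(1)$.

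**Theorem 1.** *Under (C1) and (C2),*

$$
\sup_x\big|\mathrm P\{-2\log\mathrm{EL}_n(b)\le x\}-\mathrm E\,\Psi(x;\zeta_n^2/v_n^2)\big|\to0. \tag{4.2}
$$

This is a conditional form of a standard result (Owen, 2001; Hjort et al., 2009), and we include a short proof. The main task is to find estimating functions that satisfy (C1) and (C2) under our moment conditions.

## 4.1 Bounded balancing weights

Let $\tilde{\mathbb X}$ have entries $\tilde X_{ik}=X_{ik}1(|X_{ik}|\le T)$, and fix a constant $M\ge K$. For $k=1,\dots,p$, define

$$
\hat{\mathbf h}_k=\arg\min\Big\{\|\mathbf h\|_2^2:\ \mathbf h\in\mathbb R^n,\ \|\mathbf h\|_\infty\le M,\ \|n^{-1}\tilde{\mathbb X}^\top\mathbf h-\mathbf e_k\|_\infty\le7MK\lambda\Big\}, \tag{4.3}
$$

with $\hat{\mathbf h}_k=\mathbf 0$ if the program is infeasible. Let $\mathbb H=((\hat h_{ik}))$ have columns $\hat{\mathbf h}_k$, and put $\mathbf G=\mathbf I-\mathbb H^\top\mathbb X/n$. Note that $\mathbf G$ involves the untruncated design.

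**Proposition 1.** *Under Assumption 1, all programs (4.3) are feasible with probability at least $1-2/p$. For any non-random $\mathbf u\in\mathbb R^p$,*

$$
\max_k\sum_{l=1}^p|G_{kl}||u_l|=O_p(\lambda\|\mathbf u\|_1). \tag{4.4}
$$

Some columns of $\mathbf G$ may be very large. The bound (4.4) says that they are harmless when averaged with weights fixed in advance. We therefore need an initial estimator whose error is dominated, coordinate by coordinate, by a non-random vector.

## 4.2 The initial estimator

Define the de-biasing map

$$
\mathcal U(\mathbf b)=\mathbf b+\mathbb H^\top(\mathbb Y-\mathbb X\mathbf b)/n,
$$

and let $\tau_*=24MK\nu$. Let $R$ be the smallest non-negative integer with $2^R\tau_*\ge\|\mathcal U(\mathbf 0)\|_\infty$, and put $\tau_r=2^{R-r}\tau_*$.

Start from $\mathbf b^{(0)}=\mathbf 0$. For $r=1,\dots,R$, obtain $\mathbf b^{(r)}$ from $\mathcal U(\mathbf b^{(r-1)})$ by setting to zero all entries of absolute value at most $\tau_r$. The initial estimator is $\hat{\boldsymbol\beta}=\mathbf b^{(R)}$.

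**Proposition 2.** *Under Assumptions 1 and 2 and (2.3), if $s\lambda\to0$, then with high probability*

$$
|\hat\beta_k-\beta_k^0|\le2\tau_*\omega_k\quad\text{for all }k.
$$

In particular, $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^0\|_1=O_p(s\sqrt{\log p/n})$. This is the rate assumed by Wang, Zhong and Cui (2018), and here it holds even for covariates of infinite variance. The computation consists of $p$ convex quadratic programs and $R$ thresholding steps. It does not use $s$.

## 4.3 Wilks' theorem

We use (4.1) with

$$
m_{ni}(\beta_j)=\hat h_{ij}\big(Y_i-X_{ij}\beta_j-\mathbf X_{i,\setminus j}^\top\hat{\boldsymbol\beta}_{\setminus j}\big). \tag{4.5}
$$

The leading term is $W_{ni}=\hat h_{ij}\epsilon_i$, so $v_n^2=n^{-1}\sum_i\hat h_{ij}^2\sigma_i^2$. The following theorem is our main result.

**Theorem 2.** *Let $1<a\le2$. Suppose that the covariates have bounded $a$-th moments and are separated in $L_1$ (Assumption 1), and that the errors have uniformly integrable squares and non-degenerate conditional variance (Assumption 2). If (2.3) holds with $s(\log p)^{3/2-1/a}=o(n^{1-1/a})$, then*

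$$
-2\log\mathrm{EL}_n(\beta_j^0)\xrightarrow{d}\chi_1^2.
$$

*More generally, (4.2) holds whenever $\zeta_n=\sqrt n(\beta_j^0-b)$ is bounded, and $v_n$ lies between two positive constants with high probability.*

Thus rejecting $H_0$ when $-2\log\mathrm{EL}_n(b)$ exceeds the upper $\alpha$ quantile of $\chi_1^2$ gives asymptotic size $\alpha$. The asymptotic power exceeds $\alpha$ when $\zeta_n\to\zeta\ne0$. Inverting the test gives a confidence set with asymptotic coverage $1-\alpha$.

**Remark 1.** With $a=2$, Theorem 2 covers Example 1 whenever $s\log p=o(\sqrt n)$. It imposes no joint moment condition on $\mathbf X_i$ and $\epsilon_i$, no condition on $\mathbf w^0$, and no bound on $\boldsymbol\beta^0$.

One might fear that bounding the weights loses power when the tails are light. The next result shows that the loss can be made arbitrarily small.

**Theorem 3.** *Suppose that the conditions of Theorem 2 hold with $a=2$, together with Assumption 3 (equivalence of $L_1$ and $L_2$ norms, and uniform integrability of $\eta_1^2$). For every $\delta>0$ and every sufficiently large fixed $M$, the following hold with high probability.*

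*(a) If $\sigma_i^2=\sigma^2$ for all $i$, then $v_n^2\le\sigma^2/\mathrm E\eta_1^2+\delta$.*

*(b) If $\nu\|\mathbf w^0\|_1\to0$ and the eighth moments of $\eta_i$ and $\epsilon_i$ are bounded, then $|v_n-\sigma_{n,\mathrm{lasso}}|\le\delta$.*

The condition on $\mathbf w^0$ in (b) holds if $\|\mathbf w^0\|_2$ is bounded and $\mathbf w^0$ has $o(n/\log p)$ non-zero entries. In that setting our local power is arbitrarily close to the power determined by (3.1). Part (a) needs no condition on $\mathbf w^0$.

# 5 Necessity of the sparsity condition

Condition (1.1) becomes more demanding as $a$ falls below two. We now show that this reflects the testing problem and not our method. Take $b=0$, and call a sequence of models *admissible* if it satisfies Assumptions 1 and 2 and (2.3).

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le a\le2$, $K\ge4$ and $\zeta>0$. Suppose that, for all large $n$, either*

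*(a) $n^3\le p\le e^n$ and $r_n\ge\zeta/c_0$, or*

*(b) $(\log n)^2\le\log p\le n$, $s$ is an integer, and $r_n\ge(\log n)^{1-1/a}\zeta/c_0$.*

*Then there are admissible models $P_*$ with $\beta_j^0=\zeta/\sqrt n$, and finitely many admissible models $P_S$ with $\beta_j^0=0$, such that every test $\phi_n$ satisfies*

$$
\mathrm E_{P_*}\phi_n\le\max_S\mathrm E_{P_S}\phi_n+o(1).
$$

*All these models have constant conditional variance. In case (b) they have at most $s$ non-zero coefficients.*

Theorems 2 and 4(a) together give the exact threshold.

**Corollary 1.** *Let $1<a\le2$, $K\ge4$, $0<\alpha<1$ and $n^3\le p\le e^n$. The following statements are equivalent.*

*(i) Some test has upper limiting size at most $\alpha$ along every admissible null sequence, and lower limiting power above $\alpha$ along every admissible sequence with $\sqrt n\beta_j^0\to\zeta\ne0$.*

*(ii) $s(\log p)^{3/2-1/a}=o(n^{1-1/a})$.*

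**Remark 2.** Part (b) concerns exact sparsity. When $\log p=(\log n)^2$, it shows that the critical number of non-zero coefficients is $n^{1-1/a}$ up to logarithmic factors. This is polynomially smaller than $\sqrt n$ for every $a<2$. At $a=1$, a single non-zero nuisance coefficient already rules out root-$n$ power. Moments beyond the second cannot raise the order of the threshold, by the Gaussian lower bound of Cai and Guo (2017).

# 6 Discussion

We have shown that, under Assumptions 1 and 2, Wilks' theorem for a coefficient in a high dimensional heteroscedastic linear model needs only second moments at sparsity $s\log p=o(\sqrt n)$. For covariates with fewer moments, we found the exact capped-$\ell_1$ threshold when $n^3\le p\le e^n$.

Some questions remain. For exactly sparse coefficients and $a<2$, our upper and lower bounds differ by the factor $(\log n)^{1-1/a}$, and the lower bound is proved only for $\log p\ge(\log n)^2$. The procedure uses $a$ and an upper bound $K$. Its numerical constants were chosen to keep the proofs simple, and we have not studied its finite sample performance.

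# A Technical assumptions

**Assumption 1.**

(1) $\max_k\mathrm E|X_{1k}|^a\le K$.

(2) $\|\mathbf v\|_\infty\le K\,\mathrm E|\mathbf X_1^\top\mathbf v|$ for all $\mathbf v\in\mathbb R^p$.

**Remark 3.** Condition (2) says that each covariate is at $L_1$ distance at least $1/K$ from the span of the others. It is the explicit condition that replaces the rate assumptions on the initial estimators in Wang, Zhong and Cui (2018). For independent centered covariates with $\mathrm E|X_{1k}|\ge1/K$, it follows from Jensen's inequality.

For a suitable $K$, it also holds for sub-Gaussian designs whose covariance has smallest eigenvalue bounded below. This follows from $\mathrm E|U|\ge(\mathrm EU^2)^{3/2}/(\mathrm EU^4)^{1/2}$ with $U=\mathbf X_1^\top\mathbf v$. Assumption 1 does not bound the largest eigenvalue, and for $a<2$ the covariance need not exist.

**Assumption 2.**

(1) $\max_i\mathrm E\epsilon_i^2\le K$ and $\lim_{u\to\infty}\limsup_n\max_i\mathrm E\{\epsilon_i^21(|\epsilon_i|>u)\}=0$.

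(2) $\lim_{u\to0}\limsup_n\max_i\mathrm P(\sigma_i\le u)=0$.

**Remark 4.** If the errors have one fixed marginal law, (1) asks only for a finite variance. Condition (2) is not imposed by Wang, Zhong and Cui (2018), and we use it only to bound $v_n$ from below. It allows $\sigma_i=|X_{i1}|$, as in Example 1.

**Assumption 3** (for Theorem 3 only). For all $\mathbf v$, $\{\mathrm E(\mathbf X_1^\top\mathbf v)^2\}^{1/2}\le K\,\mathrm E|\mathbf X_1^\top\mathbf v|$. The variables $\eta_1^2$ are uniformly integrable in $n$.

# B Proofs

We use two standard facts. The first is the weak law of large numbers for uniformly integrable arrays that are independent within rows. The second is Bernstein's inequality: if $U_i$ are independent and centered, with $|U_i|\le B$ and $\sum_i\mathrm EU_i^2\le nV$, then

$$
\mathrm P\Big(\Big|n^{-1}\sum_iU_i\Big|>z\Big)\le2\exp\Big\{-\frac{nz^2}{2V+2Bz/3}\Big\}. \tag{B.1}
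$$

## B.1 Proof of Theorem 1

Along any subsequence there is a further subsequence on which the Lindeberg condition in (C1) holds almost surely for all rational $\delta$. The Lindeberg–Feller theorem then shows that $N_n=\sum_iW_{ni}/(\sqrt nv_n)$ is asymptotically standard normal given $\mathbb X$. The same condition gives $\max_i|W_{ni}|=o_p(\sqrt n)$. By truncation and Chebyshev's inequality, it also gives $\sum_iW_{ni}^2/(nv_n^2)\to1$ in probability.

Put $x_i=m_{ni}(b)/\{\sum_lm_{nl}(b)^2\}^{1/2}$, $z=\sum_ix_i$ and $\mu=\max_i|x_i|$. By (C2),

$$
z=N_n+\zeta_n/v_n+o_p(1),\qquad\mu=o_p(1).
$$

So $16\mu|z|<1$ with high probability, and we work on this event. If $z=0$, then $\mathrm{EL}_n(b)=1$. Otherwise let $F(u)=\sum_i\log(1+ux_i)$. Since $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$,

$$
|F(u)-uz+u^2/2|\le64\mu|z|^3<4z^2\qquad\text{for }|u|\le4|z|.
$$

Thus $F(\pm4|z|)<0=F(0)$. The maximizer $\hat u$ of $F$ on this interval is therefore interior, and $|2F(\hat u)-z^2|\le128\mu|z|^3$.

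Because $F'(\hat u)=0$, the weights $p_i=1/\{n(1+\hat ux_i)\}$ satisfy the constraints in (4.1). For any feasible weights $p_i'$, the arithmetic–geometric mean inequality gives $\prod_inp_i'(1+\hat ux_i)\le1$. Hence the $p_i$ are optimal, and

$$
-2\log\mathrm{EL}_n(b)=2F(\hat u)=(N_n+\zeta_n/v_n)^2+o_p(1).
$$

The functions $\Psi(\cdot;\Lambda)$, $\Lambda\ge0$, are uniformly equicontinuous, so (4.2) follows. ∎

## B.2 Proof of Proposition 1

Fix $k$. By Assumption 1(2), the map $\mathbf X_1^\top\mathbf v\mapsto v_k$ is a well defined linear functional of norm at most $K$ on a subspace of $L_1$. By the Hahn–Banach theorem and the duality between $L_1$ and $L_\infty$, there is a function $h_k^*$ with

$$
|h_k^*|\le K\le M,\qquad\mathrm E\{h_k^*(\mathbf X_1)\mathbf X_1\}=\mathbf e_k. \tag{B.2}
$$

Assumption 1(1) gives

$$
\mathrm E|X_{il}-\tilde X_{il}|\le KT^{1-a}=K\lambda,\qquad\mathrm E\tilde X_{il}^2\le KT^{2-a}.
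$$

The mean of $h_k^*(\mathbf X_i)\tilde X_{il}$ is therefore within $MK\lambda$ of $1(k=l)$.

Apply (B.1) to these variables after centering, with $B=2MT$, $V=M^2KT^{2-a}$ and $z=6MK\lambda$. The exponent is $-3.6KnT^{-a}=-3.6K\log p$. By a union bound over $k$ and $l$, with probability at least $1-2/p$ the vector $(h_k^*(\mathbf X_i))_{i\le n}$ is feasible in (4.3) for every $k$.

On this event,

$$
\max_k\sum_l|G_{kl}||u_l|\le7MK\lambda\|\mathbf u\|_1+\frac Mn\sum_i\sum_l|u_l||X_{il}-\tilde X_{il}|.
$$

The last term has mean at most $MK\lambda\|\mathbf u\|_1$, and Markov's inequality gives (4.4). ∎

## B.3 Proof of Proposition 2

*Step 1: the noise.* Since $s\ge1$, we have $\lambda\to0$ and hence $\nu\to0$. Let $\epsilon_i'$ be $\epsilon_i1(|\epsilon_i|\le1/\nu)$ minus its conditional mean given $\mathbf X_i$, and let $\epsilon_i''=\epsilon_i-\epsilon_i'$. By Assumption 2(1), uniformly in $i$,

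$$
\mathrm E|\epsilon_i''|\le2\nu\,\mathrm E\{\epsilon_i^21(|\epsilon_i|>1/\nu)\}=o(\nu).
$$

As the weights are bounded,

$$
\max_k\Big|n^{-1}\sum_i\hat h_{ik}\epsilon_i''\Big|\le Mn^{-1}\sum_i|\epsilon_i''|=o_p(\nu).
$$

By the weak law, $n^{-1}\sum_i\sigma_i^2\le2K$ with high probability. On this event, apply (B.1) conditionally on $\mathbb X$ to $\hat h_{ik}\epsilon_i'$, with $B=2M/\nu$, $V=2KM^2$ and $z=5MK\nu$. The exponent is $-(75/32)K\log p\le-2\log p$. A union bound shows that, with high probability,

$$
\|\mathbb H^\top\boldsymbol\epsilon/n\|_\infty\le6MK\nu=\tau_*/4. \tag{B.3}
$$

*Step 2: the iteration.* Since $\sum_k\omega_k\le2s$, Proposition 1 gives

$$
\varrho:=\max_k\sum_l|G_{kl}|\omega_l=O_p(s\lambda). \tag{B.4}
$$

We work on the event, of probability tending to one, that (B.3) holds and $\varrho\le1/16$. We use the identity

$$
\mathcal U(\mathbf b)-\boldsymbol\beta^0=\mathbb H^\top\boldsymbol\epsilon/n+\mathbf G(\mathbf b-\boldsymbol\beta^0) \tag{B.5}
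$$

and the following consequence of the definition of $\omega_k$:

$$
\text{if }x\ge\nu\text{ and }|\beta_k^0|\le x,\text{ then }|\beta_k^0|\le x\omega_k. \tag{B.6}
$$

We show by induction that $|b_k^{(r)}-\beta_k^0|\le2\tau_r\omega_k$ for all $k$.

For $r=0$, put $x=\max(\nu,\|\boldsymbol\beta^0\|_\infty)$. By (B.6) and (B.5) at $\mathbf b=\mathbf 0$, we have $x\le\tau_0+\tau_*/4+x/16$. Hence $x\le2\tau_0$, and (B.6) gives the claim.

Suppose the claim holds for $r-1$, where $1\le r\le R$. Since $\tau_{r-1}=2\tau_r$ and $\tau_r\ge\tau_*$, (B.5) gives

$$
\|\mathcal U(\mathbf b^{(r-1)})-\boldsymbol\beta^0\|_\infty\le\tau_*/4+4\tau_r\varrho\le\tau_r/2.
$$

If $|\beta_k^0|\le\tau_r/2$, the $k$-th entry is set to zero, and its error is at most $\tau_r\omega_k$ by (B.6). If $|\beta_k^0|>\tau_r/2$, then $\omega_k=1$ and the error is at most $3\tau_r/2$. This completes the induction, and $\tau_R=\tau_*$. ∎

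## B.4 Proof of Theorem 2

Define $\boldsymbol\Delta$ by $\Delta_j=\zeta_n/\sqrt n$ and $\Delta_k=\beta_k^0-\hat\beta_k$ for $k\ne j$. Then $m_{ni}(b)=W_{ni}+R_{ni}$, with $W_{ni}=\hat h_{ij}\epsilon_i$ and $R_{ni}=\hat h_{ij}\mathbf X_i^\top\boldsymbol\Delta$. The weights depend only on $\mathbb X$, so the $W_{ni}$ are conditionally independent with mean zero. By Proposition 2, with high probability $|\Delta_k|\le2\tau_*\omega_k$ for all $k$.

*Condition (C2).* By (B.4),

$$
n^{-1/2}\sum_iR_{ni}=\zeta_n-\sqrt n(\mathbf G\boldsymbol\Delta)_j,\qquad\sqrt n|(\mathbf G\boldsymbol\Delta)_j|\le2\sqrt n\,\tau_*\varrho=O_p(r_n).
$$

Let $\psi_i=\sum_k\omega_k|X_{ik}|$. Minkowski's inequality gives $\mathrm E\psi_i^a\le K(2s)^a$. Since $a\le2$,

$$
\Big(n^{-1}\sum_iR_{ni}^2\Big)^{1/2}\le\frac{2M\tau_*}{\sqrt n}\Big(\sum_i\psi_i^a\Big)^{1/a}=O_p\big(s\sqrt{\log p}\;n^{1/a-1}\big)=O_p(r_n).
$$

As $r_n\to0$, (C2) holds.

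*Condition (C1).* The Lindeberg sum has expectation at most $M^2\max_i\mathrm E\{\epsilon_i^21(|\epsilon_i|>\delta\sqrt n/M)\}$, which tends to zero. Also $v_n^2\le2KM^2$ with high probability. It remains to bound $v_n$ from below.

For $u>0$, let $\mathcal E_i=\{\sigma_i\le u\}\cup\{|X_{ij}|>1/u\}$. Hölder's and Markov's inequalities give

$$
\mathrm E\{|X_{ij}|1(\mathcal E_i)\}\le K^{1/a}\{\mathrm P(\sigma_i\le u)+Ku^a\}^{1-1/a}.
$$

By Assumption 2(2), we can fix $u$ so that this is at most $1/(8M)$ for all $i$ and all large $n$. By the weak law, $Mn^{-1}\sum_i|X_{ij}|1(\mathcal E_i)\le1/4$ with high probability.

Outside $\mathcal E_i$ we have $|X_{ij}|\le\sigma_i/u^2$. Feasibility in (4.3) therefore gives, with high probability,

$$
\frac12\le\frac1n\sum_i\hat h_{ij}\tilde X_{ij}\le\frac14+\frac1{nu^2}\sum_i|\hat h_{ij}|\sigma_i\le\frac14+\frac{v_n}{u^2}.
$$

Thus $v_n\ge u^2/4$, and Theorem 1 applies. ∎

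## B.5 Proof of Theorem 3

Put $h_i^0=\eta_i/\mathrm E\eta_1^2$. Then $\mathrm E(h_1^0\mathbf X_1)=\mathbf e_j$, and Assumption 1 gives $K^{-2}\le\mathrm E\eta_1^2\le K$. Let

$$
d_M=\sup_n\big[\mathrm E\{(h_1^0)^21(|h_1^0|>M/2)\}\big]^{1/2},
$$

which tends to zero as $M\to\infty$ by Assumption 3.

By the same assumption, the functional $\mathbf X_1^\top\mathbf v\mapsto\mathrm E\{h_1^01(|h_1^0|>M/2)\mathbf X_1^\top\mathbf v\}$ has norm at most $Kd_M$ with respect to $L_1$. As in B.2, it is represented by a function $h'$ with $|h'|\le Kd_M$. For large $M$, the function $h^*=h_1^01(|h_1^0|\le M/2)+h'$ satisfies $|h^*|\le M$ and $\mathrm E(h^*\mathbf X_1)=\mathbf e_j$. By the argument in B.2, its sample values are feasible in (4.3) for $k=j$ with high probability.

The difference $h^*-h_1^0$ has $L_2$ norm at most $(K+1)d_M$. It is orthogonal to every covariate, and hence to $h_1^0$. Since $\hat{\mathbf h}_j$ is the minimizer,

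$$
n^{-1}\sum_i\hat h_{ij}^2\le\mathrm E(h^*)^2+o_p(1)\le1/\mathrm E\eta_1^2+(K+1)^2d_M^2+o_p(1). \tag{B.7}
$$

This proves (a).

For (b), let $u_j=1$ and $\mathbf u_{\setminus j}=-\mathbf w^0$. Since $\lambda=\nu$ when $a=2$, (4.4) gives

$$
n^{-1}\sum_i\hat h_{ij}\eta_i=1-(\mathbf G\mathbf u)_j=1+o_p(1).
$$

Expanding the square and using (B.7) and the weak law,

$$
n^{-1}\sum_i(\hat h_{ij}-h_i^0)^2\le(K+1)^2d_M^2+o_p(1).
$$

Below, $C$ denotes constants that do not depend on $M$. The eighth moment bounds give $d_M\le CM^{-3}$. They also show that $\sigma_i^4$, $(h_i^0)^2\sigma_i^2$ and $(h_i^0)^2\sigma_i^4$ are bounded in $L_{4/3}$. By the Cauchy–Schwarz inequality and the weak law,

$$
\frac1n\sum_i(\hat h_{ij}-h_i^0)^2\sigma_i^2\le\Big\{\frac1n\sum_i(\hat h_{ij}-h_i^0)^2\Big\}^{1/2}\Big\{\frac1n\sum_i(M+|h_i^0|)^2\sigma_i^4\Big\}^{1/2}\le CM^{-2}+o_p(1).
$$

Finally, $n^{-1}\sum_i(h_i^0)^2\sigma_i^2=\sigma^2_{n,\mathrm{lasso}}+o_p(1)$, and the triangle inequality gives (b). ∎

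## B.6 Proof of Theorem 4

Take $j=1$, $c_0=e^{-17}/8$ and $\theta=\zeta/\sqrt n$. All statements are for large $n$.

*Step 1: parameters.* Let $q=c_0\log p/n$ in case (a), and $q=c_0\log p/(n\log n)$ in case (b). Put $A=q^{-1/a}$ and $\kappa=qA$, so that $\kappa\ge\sqrt q$. Define

$$
t=\Big\lfloor\frac1{2q}\Big\rfloor\ \text{ in (a)},\qquad t=\Big\lceil\frac{\zeta}{\kappa\sqrt{c_0\log p}}\Big\rceil\ \text{ in (b)},\qquad\gamma=\frac{\theta}{t\kappa}.
$$

In both cases,

$$
nq\to\infty,\qquad tq\le\tfrac12,\qquad1\le t\le n,\qquad n\gamma^2\le c_0\log p. \tag{B.8}
$$

To see this in (a), note that $t\ge1/(4q)$, so $n\gamma^2\le\zeta^2/(t^2q)\le16\zeta^2q$. In (b), the bound on $\gamma$ follows from the choice of $t$, and $tq\le q+\zeta q^{1/a}/\sqrt{c_0\log p}\to0$. Direct substitution also gives

$$
\gamma Atq=\theta,\qquad\max\{t\gamma^2,\ \gamma^2A^2tq\}\le\theta^2/q\to0. \tag{B.9}
$$

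*Step 2: the models.* Choose $t$ disjoint subsets of $\{2,\dots,p\}$, each of size $d=\lfloor(p-1)/t\rfloor$. Let $S=\{k_1,\dots,k_t\}$ contain one index from each subset.

Under $P_*$, each observation is built from the following independent variables:

- a symmetric sign $D$;
- a label $I\in\{0,\dots,t\}$ with $\mathrm P(I=l)=q$ for $l\ge1$;
- standard normal variables $V,g_2,\dots,g_p$;
- variables $\xi_2,\dots,\xi_p$, equal to $\pm1$ with probability $q/2$ each and to $0$ otherwise.

Under $P_S$ we make two changes. With a further independent standard normal $e$, we set

$$
\xi_{k_l}=D\,1(I=l)\quad(1\le l\le t),\qquad V=\gamma\sum_{k\in S}g_k+(1-t\gamma^2)^{1/2}e.
$$

In every model, the observation is

$$
X_1=D,\qquad X_k=g_k+A\xi_k\quad(k\ge2),\qquad Y=V+\gamma AD\,1(I\ne0).
$$

Under $P_S$,

$$
Y=\gamma\sum_{k\in S}X_k+(1-t\gamma^2)^{1/2}e,
$$

so $\beta_1^0=0$. Under $P_*$, (B.9) gives $Y=\theta X_1+\epsilon$ with

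$$
\epsilon=V+\gamma AD\{1(I\ne0)-tq\}.
$$

In each model the error has conditional mean zero and constant conditional variance. By (B.9), it is within $o(1)$ in $L_2$ of a standard normal variable. So Assumption 2 holds.

Minkowski's inequality gives $\mathrm E|X_k|^a\le2^a\le K$. Given $(D,I,\boldsymbol\xi)$, the variable $\mathbf X^\top\mathbf v$ is normal with variance $\|\mathbf v_{\setminus1}\|_2^2$. Hence $\mathrm E|\mathbf X^\top\mathbf v|\ge\sqrt{2/\pi}\,\|\mathbf v_{\setminus1}\|_2$. On $\{I=0\}$, which has probability at least $1/2$, we have $\mathrm E(\mathbf X^\top\mathbf v|D,I)=v_1D$. Hence $\mathrm E|\mathbf X^\top\mathbf v|\ge|v_1|/2$, and Assumption 1 holds.

It remains to check sparsity under $P_S$. In (a), $\kappa\ge\sqrt{c_0}\lambda$, so the sum in (2.3) is at most

$$
t\gamma/\nu=\zeta/(\kappa\sqrt{\log p})\le s.
$$

In (b), $\kappa\ge\sqrt{c_0}\lambda(\log n)^{1/a-1}$, so $t\le s$.

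*Step 3: the likelihood ratios.* Let $S$ and $S'$ be independent and uniform, and put $J=|S\cap S'|$. Then $J$ is binomial with parameters $(t,1/d)$. We give the statistician some of the latent variables, which can only increase the total variation distance. In every model the normal variables are independent of the discrete ones, so the likelihood ratio of $P_S$ to $P_*$ factors into two parts.

Let $H_r$ be the orthonormal Hermite polynomials. By Mehler's formula, the normal part for one observation is

$$
\sum_{r\ge0}(\gamma\sqrt t)^rH_r(V)H_r\Big(t^{-1/2}\sum_{k\in S}g_k\Big).
$$

Under $P_*$, the product of the normal parts for $S$ and $S'$ has mean $\sum_r(\gamma^2J)^r=(1-\gamma^2J)^{-1}$. By (B.8) and (B.9), this cross moment over $n$ observations is at most $e^{2n\gamma^2J}\le p^{2c_0J}$.

*The discrete part in case (a).* Reveal $(D,N,\boldsymbol\xi)$, where $N=1(I\ne0)$, and condition on $(D,N)$. Integrating out the coordinates not shared by $S$ and $S'$, the cross moment for one observation is

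$$
\sum_x\frac{P_S(\boldsymbol\xi_{S\cap S'}=x\mid D,N)^2}{P_*(\boldsymbol\xi_{S\cap S'}=x)}.
$$

For $N=0$ this equals $(1-q)^{-J}$. For $N=1$ it equals

$$
(1-J/t)^2(1-q)^{-J}+\frac{2J}{t^2q}(1-q)^{1-J}\le(1-q)^{-J}(1+32qJ).
$$

Both values are at most $e^{34qJ}$. Over $n$ observations the cross moment is therefore at most $p^{34c_0J}$.

*The discrete part in case (b).* Reveal $(D,I,\boldsymbol\xi)$ and condition on all $(D_i,I_i)$. Let $N_l=\#\{i:I_i=l\}$ and $\bar N=\log p/(8\log n)$. The Chernoff bound gives

$$
\mathrm P(N_l\ge\bar N)\le(enq/\bar N)^{\bar N}=e^{-16\bar N}\le n^{-2}.
$$

So $\max_lN_l\le\bar N$ with high probability. Under $P_S$, the conditioning variables determine the whole column $(\xi_{ik_l})_{i\le n}$. Hence, on this event, the cross moment is

$$
\prod_{l:\,k_l=k_l'}(2/q)^{N_l}(1-q)^{N_l-n}\le(n^{\bar N}e^{2nq})^J\le p^{(1/8+2c_0)J}.
$$

*Step 4: conclusion.* In both cases the conditioning variables have the same law under all models. On an event of probability tending to one that depends only on them, the full cross moment is at most $p^{J/4}$. On this event, the conditional chi-square divergence of the uniform mixture of the $P_S$ from $P_*$ is at most

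$$
\mathrm Ep^{J/4}-1\le\exp(tp^{1/4}/d)-1\le\exp(2n^2p^{-3/4})-1\to0,
$$

because $t\le n$ and $p\ge n^3$. The total variation distance between the mixture and $P_*$ therefore tends to zero, which proves the theorem. ∎

## B.7 Proof of Corollary 1

Theorem 2 shows that (ii) implies (i).

If (ii) fails, there is $\zeta>0$ with $r_n\ge\zeta/c_0$ along a subsequence. The proof of Theorem 4(a) applies along that subsequence. For the remaining $n$, use independent standard normal covariates and errors with zero nuisance coefficients.

Given a test, choose for each $n$ in the subsequence the $P_S$ with the largest rejection probability. This gives an admissible null sequence. If the size requirement in (i) holds, the power under $P_*$ is at most $\alpha+o(1)$ along the subsequence, so (i) fails. ∎
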